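\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{parskip}
\usepackage[a4paper,margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fp}[1]{\mathcal F_{#1}^{+}}
\newcommand{\Fm}{\mathcal F_T^{-}}
\newcommand{\CE}[2]{\E\left[#1\,\middle|\,#2\right]}
\newcommand{\ninf}[1]{\lVert#1\rVert_\infty}
\newcommand{\ntwo}[1]{\lVert#1\rVert_2}

\begin{document}
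\title{On the stability of backward smoothing algorithms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Particle smoothers of linear cost replace the exact backward kernel by a cheap
random matrix. Dau and Chopin showed that such smoothers remain stable over long
time horizons, provided that two draws from the same row of the matrix have a
fixed chance of being different. Their proof imports two stability theorems for
the exact kernel and transfers them by coupling four backward trajectories. We
give a short proof of the full theorem which needs neither the imported results
nor the coupling. It rests on one observation: the expected tensor squares of
the backward matrices satisfy Doeblin's condition in two steps. The constants
are explicit. We also show that the factor $(1+\sqrt{T/N})^2$ in the additive
bound, whose necessity Dau and Chopin left open, cannot be removed.
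\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}

Smoothing is the task of computing the law of the hidden trajectory
$X_0,\ldots,X_T$ of a state-space model given the data. A common strategy is to
run a particle filter with $N$ particles, then to travel backward in time
through its output. In the forward filtering backward smoothing (FFBS) algorithm
\citep{GDW}, each backward step is governed by a dense $N\times N$ matrix.
Cheaper algorithms use a random substitute for that matrix, built from a few
independent draws per row (the PaRIS algorithm of \citealp{OW}), from
Metropolis--Hastings moves \citep{BG}, or from couplings of the dynamics
\citep{DC}. The question is whether the substitution harms the estimates when
$T$ is large.

\subsection{State of the art}

\citet[Theorem 2.2]{DC} answer this question for all these algorithms at once.
For strongly mixing models, and under a support condition on the rows, they
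bound the mean squared error by $\mathcal O(1/N)$ for a function of one state,
and by $\mathcal O(T/N+T^2/N^2)$ for an additive function. We know of no other
proof of this theorem than the original one (Supplement E.3 of the arXiv version
of their paper), which has two parts.

First, the error of FFBS itself is bounded by citing two substantial results:
the time-uniform deviation inequality of \citet{DGMO} and the moment bound of
\citet{DL}.

Second, the extra error due to the random matrices is bounded by showing that
two backward trajectories have covariances of order $1/N$, decaying with the
time lag. This takes five lemmas and two auxiliary samplers. The two
trajectories are coupled with two independent ones; the success of the coupling
is a non-Markovian binary process, which is compared with two interlaced
two-state Markov chains for $N$ large enough.

\subsection{Structure and contribution}

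Section~\ref{sec:setting} recalls the framework. Section~\ref{sec:stability}
explains our argument and states the theorem, under its original hypotheses.
Section~\ref{sec:conclusion} concludes.

The whole proof is Supplement~\ref{apx:main}, and it replaces both parts above.
It consists of a telescoping sum, an elementary bound for self-normalised
averages, and a forgetting lemma (Lemma~\ref{lem:forget}), which is the new
ingredient. It relies on no earlier result about particle methods. The marginal
and additive bounds follow from the same inequality, and FFBS becomes a special
case instead of a prerequisite.

Two complements, which the proof does not use, treat the off-line estimator
(Corollary~\ref{cor:offline}) and the optimality of the rate
(Proposition~\ref{prop:sharp}).

\subsection{Related work}

The telescoping sum is a classical device \citep{DM}. It was applied to FFBS by
\citet{DGMO}, and our splitting of it into a martingale and a remainder is
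modelled on \citet{DL}; see also \citet[Theorem 3.1]{DDS} for the additive FFBS
bound. Lemma~\ref{lem:ratio} is a variant of standard importance sampling
estimates \citep[e.g.][]{APSS}. The FFBS analyses use an almost sure Doeblin
condition on each backward matrix, which sparse matrices do not satisfy. We show
that forgetting in mean square suffices, and that it is easy to obtain.

The role of the support size was pointed out by \citet{OW}. From \citet{DC} we
borrow the idea of viewing a pair of backward indices as a Markov chain given
the particles. Their coupling also proceeds in two steps, one to separate the
pair and one to couple it, and this is the closest antecedent of our
inequality~\eqref{eq:twostep}. The difference is that we never need the pair to
be nearly independent. Expected tensor squares are a familiar tool for products
of random stochastic matrices, notably in the mean-square analysis of consensus
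algorithms \citep[e.g.][]{FZ}. Backward chains on pairs of indices also appear
in \citet{Cor}, where they serve to compare particle Gibbs samplers.

\section{General framework}\label{sec:setting}

\subsection{Notations}

All test functions are bounded and measurable. We write
$\osc f:=\sup f-\inf f$ and $\ntwo{U}:=\E[U^2]^{1/2}$. For a kernel $K$, we put
$Kf(x):=\int K(x,\dd y)f(y)$. If $K$ is a Markov kernel and $\nu$ a probability
measure, \emph{Doeblin's bound} is the implication
\begin{equation}\label{eq:doeblin}
K(x,\cdot)\geq\delta\nu\ \text{ for all }x
\quad\Longrightarrow\quad \osc(Kf)\leq(1-\delta)\osc f .
\end{equation}
It holds because $K-\delta\nu$ is a non-negative kernel of mass $1-\delta$.

\subsection{Feynman-Kac model and particle filter}

Let $\mathbb M_0$ be an initial law, let
$M_t(x,\dd y)=m_t(x,y)\lambda_t(\dd y)$ be Markov kernels from
$\mathcal X_{t-1}$ to $\mathcal X_t$, and let $G_t$ be the likelihood of the
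observation at time $t$. The smoothing distribution is
\[
\Q_T(\dd x_{0:T})\propto \mathbb M_0(\dd x_0)G_0(x_0)
\prod_{t=1}^T M_t(x_{t-1},\dd x_t)G_t(x_t).
\]
The bootstrap filter starts from $N$ independent draws $X_0^{1:N}$ from
$\mathbb M_0$ and uses the normalised weights $W_t^n\propto G_t(X_t^n)$. At time
$t\geq1$, independently for each $n$, it picks the ancestor $A_t^n=k$ with
probability $W_{t-1}^k$ and draws $X_t^n\sim M_t(X_{t-1}^{A_t^n},\cdot)$.

\subsection{Backward kernels}

A smoother is specified by random $N\times N$ stochastic matrices
$B_1,\ldots,B_T$. Put
\[
\Fp t:=\sigma(X_{0:t}^{1:N},A_{1:t}^{1:N},B_{1:t}),\qquad
\Fm:=\sigma(X_{0:T}^{1:N}),
\]
and let $\Fp{-1}$ be trivial. The approximation $\Q_T^N$ is the law, given
$\Fp T$, of $(X_0^{I_0},\ldots,X_T^{I_T})$, where $I_T$ is drawn from the
weights $W_T^{1:N}$ and then $I_{t-1}\sim B_t(I_t,\cdot)$ for $t=T,\ldots,1$.
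For an additive function
\[
\varphi_T(x_{0:T})=\psi_0(x_0)+\sum_{t=1}^T\psi_t(x_{t-1},x_t),
\]
we thus have $\Q_T^N\varphi_T=\sum_n W_T^nS_T^n$, where
\begin{equation}\label{eq:S}
S_0^n:=\psi_0(X_0^n),\qquad
S_t^n:=\sum_k B_t(n,k)\left[S_{t-1}^k+\psi_t(X_{t-1}^k,X_t^n)\right].
\end{equation}
The validity conditions of \citet{DC} are the following.

\begin{assumption}\label{asp:valid}
For all $1\leq t\leq T$:
\begin{enumerate}
\item[(a)] conditionally on $\Fp{t-1}$, the $N$ triples
$(X_t^n,A_t^n,B_t(n,\cdot))$ are i.i.d., with a law determined by
$X_{t-1}^{1:N}$;
\item[(b)] if $J$ is drawn from $B_t(n,\cdot)$ given
$(X_{t-1}^{1:N},X_t^n,B_t(n,\cdot))$, then $(J,X_t^n)$ and $(A_t^n,X_t^n)$ are
equal in law given $X_{t-1}^{1:N}$.
\end{enumerate}
\end{assumption}

We use them in two forms. Given the past, they say that
\begin{equation}\label{eq:forward}
\CE{B_t(n,k)f(X_t^n)}{\Fp{t-1}}=W_{t-1}^k\,M_tf(X_{t-1}^k),
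\end{equation}
where $f$ may depend on $\Fp{t-1}$. Next, by (a), the joint law of the particles
and the matrices is the law of the particles times the product, over $t$ and
$n$, of the laws of $B_t(n,\cdot)$ given $(X_{t-1}^{1:N},X_t^n)$. Hence
\emph{given $\Fm$, all the rows of all the matrices are independent}, and they
have these laws. By (b) and Bayes' formula, their means form the FFBS matrices:
\begin{equation}\label{eq:mean}
\CE{B_t(n,k)}{\Fm}=P_t(n,k):=
\frac{W_{t-1}^k\,m_t(X_{t-1}^k,X_t^n)}{\sum_l W_{t-1}^l\,m_t(X_{t-1}^l,X_t^n)}.
\end{equation}

\section{Stability}\label{sec:stability}

\subsection{Intuition and formulation}

At each time, the algorithm replaces an expectation by a weighted average of $N$
conditionally i.i.d.\ terms. The resulting error is small as soon as two of
these terms are close in mean square. The dependence on $N$ therefore comes for
free, and it remains to see that the distant past contributes little to
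$S_t^1-S_t^2$.

Second moments of $S_t$ evolve under the expectation of $B_t\otimes B_t$, which
is a Markov matrix on pairs of indices. The support condition lets any pair
become a pair of distinct indices in one step. Distinct indices use independent
rows, so at the next step they move under the FFBS matrix, and both may be
redrawn from the filtering weights. The pair has then forgotten where it
started. How often the two indices meet again is irrelevant.

The remaining hypotheses are again those of \citet{DC}.

\begin{assumption}\label{asp:mixing}
There are constants such that $0<\bar M_\ell\leq m_t\leq\bar M_h<\infty$ and
$0<\bar G_\ell\leq G_t\leq\bar G_h<\infty$ for all $t$. We put
$\alpha:=\bar M_\ell/\bar M_h$ and $\kappa:=\bar G_h/(\alpha\bar G_\ell)$.
\end{assumption}

\begin{assumption}[support condition]\label{asp:support}
There is $\eps\in(0,1]$ such that, for all $t$ and $n$, two conditionally
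independent draws $J,J'$ from $B_t(n,\cdot)$ satisfy
$\P(J\neq J'\mid X_{t-1}^{1:N},X_t^n)\geq\eps$. Under
Assumption~\ref{asp:valid}, this is the same as
\begin{equation}\label{eq:support}
\E\Bigl[\sum_k B_t(n,k)^2\Bigm|\Fm\Bigr]\leq1-\eps .
\end{equation}
\end{assumption}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asp:valid}--\ref{asp:support} hold and put
$C_0:=19\kappa^4/(\eps\alpha^2)$. For all $N$, $T$ and additive $\varphi_T$,
\begin{equation}\label{eq:main}
\ntwo{\Q_T^N\varphi_T-\Q_T\varphi_T}\leq
C_0\Biggl[\biggl(\frac1N\sum_{t=0}^T\ninf{\psi_t}^2\biggr)^{1/2}
+\frac1N\sum_{t=0}^T\ninf{\psi_t}\Biggr].
\end{equation}
In particular, with $C:=4C_0^2$:
\begin{itemize}
\item if $\phi_s$ is a function of a single state $x_s$, $0\leq s\leq T$, then
\begin{equation}\label{eq:marginal}
\E\left[(\Q_T^N\phi_s-\Q_T\phi_s)^2\right]\leq\frac{C\ninf{\phi_s}^2}{N};
\end{equation}
\item if $T\geq1$, then
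\begin{equation}\label{eq:additive}
\E\left[(\Q_T^N\varphi_T-\Q_T\varphi_T)^2\right]\leq
\frac{C\sum_{t=0}^T\ninf{\psi_t}^2}{N}\biggl(1+\sqrt{\frac TN}\biggr)^2 .
\end{equation}
\end{itemize}
\end{thm}

The proof is in Supplement~\ref{apx:main}. Inequalities~\eqref{eq:marginal}
and~\eqref{eq:additive} are the two conclusions of \citet[Theorem 2.2]{DC}.
Inequality~\eqref{eq:main} is slightly stronger, since it depends on the horizon
only through the functions $\psi_t$.

\subsection{Off-line smoothing}

The on-line recursion~\eqref{eq:S} computes $\Q_T^N\varphi_T$ exactly, whereas
off-line smoothers average over simulated trajectories. The original proof
covers that estimator too, and so does ours (Supplement~\ref{apx:offline}).

\begin{corollary}\label{cor:offline}
In the setting of Theorem~\ref{thm:main}, let $\xi^1,\ldots,\xi^N$ be i.i.d.\
from $\Q_T^N$ given $\Fp T$. Then \eqref{eq:main}--\eqref{eq:additive} hold for
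$N^{-1}\sum_n\delta_{\xi^n}$ in place of $\Q_T^N$, with $C_0$ doubled.
\end{corollary}

\subsection{Optimality of the rate}

\citet{DC} leave open whether the last factor of~\eqref{eq:additive} is needed.
It is, because the $\mathcal O(1/N)$ biases of self-normalisation can add up
over time. Linear growth of the bias is a recognised phenomenon (see e.g.\
\citealp{CMO}), and independent states are a usual test case
\citep[Remark 4]{DL}. They give the following matching lower bound
(Supplement~\ref{apx:sharp}).

\begin{prop}\label{prop:sharp}
Let $\mathbb M_0$ and all the $M_t(x,\cdot)$ be uniform on $\{0,1\}$, let
$G_t(x)=(1+x)/3$ and let $\varphi_T=\sum_{t=0}^Tx_t$. For any backward kernels
satisfying Assumption~\ref{asp:valid},
\[
\E\left[(\Q_T^N\varphi_T-\Q_T\varphi_T)^2\right]\geq
\frac{T+1}{512N}\biggl(1+\sqrt{\frac TN}\biggr)^2 .
\]
For $N\geq2$, the choice $B_t=P_t$ meets all the hypotheses of
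Theorem~\ref{thm:main}, with $\eps=1/3$.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

Random backward kernels can be analysed by the same forward argument as the
exact one, once forgetting is measured in mean square. Like the original
theorem, our result concerns the bootstrap filter with multinomial resampling
and strongly mixing models. Other resampling schemes would require a substitute
for the conditional independence of the rows. Higher moments would call for the
study of more than two indices at a time. We have not pursued either direction.

\appendix
\renewcommand{\appendixname}{Supplement}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} (stability)}\label{apx:main}

Write $a_t:=\ninf{\psi_t}$. The error never exceeds $2\sum_ta_t$, so we may take
$N\geq2$. Put $\rho:=1-\eps\alpha^2/4\in[3/4,1)$, so that
\[
1-\alpha\leq\rho,\qquad 1-\eps\alpha^2\leq\rho^4,\qquad
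\Gamma:=\sum_{k\in\mathbb Z}2\rho^{|k|-1}=\frac{2(1+1/\rho)}{1-\rho}
\leq\frac{19}{\eps\alpha^2}.
\]

Define $h_T:=G_T$ and $h_{t-1}:=G_{t-1}\,M_th_t$. Under $\Q_T$, the states form
a Markov chain with initial law proportional to $h_0\,\dd\mathbb M_0$ and
transitions
\[
\tilde M_t(x,\dd y):=\frac{M_t(x,\dd y)\,h_t(y)}{M_th_t(x)},
\]
as one sees by multiplying these out. Since
$\bar M_\ell\lambda_t(h_t)\leq M_th_t\leq\bar M_h\lambda_t(h_t)$ for every $t\geq1$,
we have
\begin{equation}\label{eq:h}
\sup h_t\leq\kappa\inf h_t,\qquad
\tilde M_t(x,\dd y)\geq\alpha\,\frac{h_t(y)\lambda_t(\dd y)}{\lambda_t(h_t)} .
\end{equation}
The mean of $\sum_{s>t}\psi_s$ under $\Q_T$ given $x_t$ is $R_t(x_t)$, where
\begin{equation}\label{eq:R}
R_T:=0,\qquad R_{t-1}(x):=\int\tilde M_t(x,\dd y)\left[\psi_t(x,y)+R_t(y)\right].
\end{equation}
We add this exact future to the simulated past of each particle, and average:
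\[
Z_t^n:=S_t^n+R_t(X_t^n),\qquad
\theta_t:=\frac{\sum_nh_t(X_t^n)Z_t^n}{\sum_nh_t(X_t^n)},\qquad
\theta_{-1}:=\Q_T\varphi_T .
\]
Then $\theta_T=\Q_T^N\varphi_T$. The proof bounds each increment of $\theta_t$
in terms of $d_t:=\ntwo{Z_t^1-Z_t^2}$. It uses two lemmas, which are proved right
after it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Fp{t-1}$, the pairs $(h_t(X_t^n),Z_t^n)$ are i.i.d., by~\eqref{eq:S} and
Assumption~\ref{asp:valid}(a). For $t\geq1$, equations \eqref{eq:S},
\eqref{eq:forward} and~\eqref{eq:R} give
\begin{align*}
\CE{h_t(X_t^1)Z_t^1}{\Fp{t-1}}
&=\sum_kW_{t-1}^k\int M_t(X_{t-1}^k,\dd y)\,h_t(y)
\left[S_{t-1}^k+\psi_t(X_{t-1}^k,y)+R_t(y)\right]\\
&=\sum_kW_{t-1}^k\,M_th_t(X_{t-1}^k)\,Z_{t-1}^k .
\end{align*}
The same identity holds with all the $Z$'s replaced by $1$. As
$W_{t-1}^kM_th_t(X_{t-1}^k)$ is proportional to $h_{t-1}(X_{t-1}^k)$, we get
\[
\theta_{t-1}=\frac{\CE{h_t(X_t^1)Z_t^1}{\Fp{t-1}}}{\CE{h_t(X_t^1)}{\Fp{t-1}}}.
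\]
This also holds for $t=0$, where both sides equal
$\mathbb M_0(h_0(\psi_0+R_0))/\mathbb M_0(h_0)$.

Thus $\Delta_t:=\theta_t-\theta_{t-1}$ is the error of a self-normalised
average. Let $\beta_t:=\E[\Delta_t\mid\Fp{t-1}]$. By~\eqref{eq:h},
Lemma~\ref{lem:ratio} applies conditionally on $\Fp{t-1}$. Squaring its
conclusions and taking expectations yields
\[
\ntwo{\Delta_t}\leq\kappa^3d_t/\sqrt N,\qquad \ntwo{\beta_t}\leq\kappa^4d_t/N .
\]
The martingale differences $\Delta_t-\beta_t$ are orthogonal, with norms at most
$\ntwo{\Delta_t}$. Therefore
\[
\ntwo{\theta_T-\theta_{-1}}
\leq\Bigl\lVert\sum_t(\Delta_t-\beta_t)\Bigr\rVert_2+\sum_t\ntwo{\beta_t}
\leq\kappa^3\Bigl(\frac1N\sum_td_t^2\Bigr)^{1/2}+\frac{\kappa^4}{N}\sum_td_t .
\]
By Lemma~\ref{lem:forget}, $(d_t)$ is dominated by the convolution of $(a_t)$
with a non-negative sequence of sum $\Gamma$. Hence
$\sum d_t\leq\Gamma\sum a_t$ and, by the Cauchy--Schwarz inequality,
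$\sum d_t^2\leq\Gamma^2\sum a_t^2$. This proves~\eqref{eq:main}.

Keeping a single non-zero $\psi_s$ gives~\eqref{eq:marginal}. The inequality
$(\sum a_t)^2\leq 2T\sum a_t^2$, valid for $T\geq1$, gives~\eqref{eq:additive}.
\end{proof}

\begin{lem}[Forgetting in mean square]\label{lem:forget}
For $0\leq t\leq T$, we have $d_t\leq\sum_{s=0}^T2\rho^{|t-s|-1}a_s$.
\end{lem}

\begin{proof}
Since $Z_t^n$ is linear in $(\psi_0,\ldots,\psi_T)$, the triangle inequality
lets us assume that only $\psi_s$ is non-zero.

\emph{Case $t<s$.} Here $Z_t^n=R_t(X_t^n)$, with
$R_t=\tilde M_{t+1}\cdots\tilde M_{s-1}R_{s-1}$ and $|R_{s-1}|\leq a_s$. By
\eqref{eq:doeblin} and~\eqref{eq:h},
$d_t\leq\osc R_t\leq2a_s(1-\alpha)^{s-t-1}\leq2a_s\rho^{s-t-1}$.

\emph{Case $t\geq s$.} Here $Z_t^n=S_t^n$, with $|S_s^n|\leq a_s$ and
$S_u=B_uS_{u-1}$ for $u>s$. On the set of pairs $\{1,\ldots,N\}^2$, define
functions $c_u$ and Markov matrices $K_u$ by
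\[
c_u(i,j):=\CE{S_u^iS_u^j}{\Fm},\qquad
K_u\bigl((i,j),(k,l)\bigr):=\CE{B_u(i,k)B_u(j,l)}{\Fm}.
\]
Given $\Fm$, the matrix $B_u$ is independent of $S_{u-1}$, so
$c_t=K_t\cdots K_{s+1}c_s$. The matrices $K_u$ have two properties.
\begin{itemize}
\item From any pair $(i,j)$, they put mass at least $\eps$ off the diagonal.
This follows from~\eqref{eq:support} and
$B_u(i,k)B_u(j,k)\leq\frac12B_u(i,k)^2+\frac12B_u(j,k)^2$.
\item If $i\neq j$, the rows $i$ and $j$ are independent given $\Fm$, so
by~\eqref{eq:mean},
\[
K_u\bigl((i,j),(k,l)\bigr)=P_u(i,k)P_u(j,l)\geq\alpha^2\,W_{u-1}^kW_{u-1}^l .
\]
\end{itemize}
Using the first property for $K_u$ and the second for $K_{u-1}$, we obtain, for
$u\geq2$ and \emph{all} pairs,
\begin{equation}\label{eq:twostep}
(K_uK_{u-1})\bigl((i,j),(k,l)\bigr)\geq\eps\alpha^2\,W_{u-2}^kW_{u-2}^l .
\end{equation}
Group the factors of $K_t\cdots K_{s+1}$ two by two. As $|c_s|\leq a_s^2$,
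Doeblin's bound~\eqref{eq:doeblin} gives
\[
\osc c_t\leq2a_s^2(1-\eps\alpha^2)^{\lfloor(t-s)/2\rfloor}
\leq2a_s^2\rho^{2(t-s-1)}.
\]
Finally,
\[
d_t^2=\E\left[c_t(1,1)-c_t(1,2)+c_t(2,2)-c_t(2,1)\right]
\leq4a_s^2\rho^{2(t-s-1)}.\qedhere
\]
\end{proof}

\begin{lem}[Self-normalised averages]\label{lem:ratio}
Let $(w_n,z_n)$, $1\leq n\leq N$, be bounded i.i.d.\ pairs with
$b\leq w_n\leq\kappa b$ for some constant $b>0$. Put
\[
\theta:=\frac{\E[w_1z_1]}{\E[w_1]},\qquad
\Delta:=\frac{\sum_nw_nz_n}{\sum_nw_n}-\theta,\qquad d:=\ntwo{z_1-z_2}.
\]
Then $\ntwo\Delta\leq\kappa^3d/\sqrt N$ and $|\E[\Delta]|\leq\kappa^4d/N$.
\end{lem}

\begin{proof}
Rescale so that $\E[w_1]=1$; then $1/\kappa\leq w_n\leq\kappa$. Write
$\Delta=U/V$, where $U:=N^{-1}\sum_nw_n(z_n-\theta)$ and $V:=N^{-1}\sum_nw_n$.
The variable
\[
w_1(z_1-\theta)=\CE{w_1w_2(z_1-z_2)}{w_1,z_1}
\]
is centred and has norm at most $\kappa^2d$. Thus
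$\ntwo U\leq\kappa^2d/\sqrt N$, and $V\geq1/\kappa$ gives the first bound. Next,
$\E[\Delta V]=\E[U]=0$, so
$|\E[\Delta]|=|\E[\Delta(1-V)]|\leq\ntwo\Delta\ntwo{1-V}$. The second bound
follows from $\ntwo{1-V}\leq\kappa/\sqrt N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:offline} (off-line smoothing)}
\label{apx:offline}

\begin{proof}
We keep the notations $a_t$, $\rho$ and $\Gamma$. Since $\Fm\subset\Fp T$,
\[
\Bigl\lVert\frac1N\sum_n\varphi_T(\xi^n)-\Q_T^N\varphi_T\Bigr\rVert_2^2
=\frac1N\E\left[\Var(\varphi_T(\xi^1)\mid\Fp T)\right]
\leq\frac1N\E\left[\Var(\varphi_T(\xi^1)\mid\Fm)\right].
\]
Given $\Fm$, the matrices $B_t$ are independent with means $P_t$. The indices
$I_T,\ldots,I_0$ of $\xi^1$ are then a Markov chain with transitions
$P_t(n,k)\geq\alpha W_{t-1}^k$. Let $\Psi_t$ be the value of $\psi_t$ along
$\xi^1$. For $s<t$, by~\eqref{eq:doeblin}, $\E[\Psi_s\mid\Fm,I_{t-1:T}]$ is a
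function of $I_{t-1}$ with oscillation at most $2a_s\rho^{t-s-1}$. Hence
$|\Cov(\Psi_s,\Psi_t\mid\Fm)|\leq2\rho^{|t-s|-1}a_sa_t$, which is also true for
$s=t$. Summing over $s$ and $t$ bounds the last variance by
$\Gamma\sum a_t^2\leq C_0^2\sum a_t^2$. The triangle inequality and
Theorem~\ref{thm:main} conclude.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp} (optimality of the rate)}
\label{apx:sharp}

\begin{proof}
All the particles are independent fair coins. The proportions
$p_t:=N^{-1}\sum_nX_t^n$ are thus i.i.d., with mean $1/2$ and variance $1/(4N)$.
Let $f(p):=2p/(1+p)$. Since $P_t(n,k)=W_{t-1}^k$,
\[
\CE{\Q_T^N\varphi_T}{\Fm}=\sum_{t=0}^T\sum_nW_t^nX_t^n=\sum_{t=0}^Tf(p_t),
\qquad \Q_T\varphi_T=(T+1)f(1/2).
\]
On $[0,1]$ we have $f'\geq1/2$ and $f''\leq-1/2$. The first inequality gives
$\Var f(p_t)\geq\frac14\Var p_t=1/(16N)$. The second gives
$\E[f(p_t)]\leq f(1/2)-1/(16N)$ by Taylor's formula. By Jensen's inequality, the
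mean squared error is at least
\[
\frac{T+1}{16N}+\frac{(T+1)^2}{256N^2}
\geq\frac{T+1}{256N}\Bigl(1+\frac TN\Bigr)
\geq\frac{T+1}{512N}\biggl(1+\sqrt{\frac TN}\biggr)^2 .
\]
For the last claim, Assumptions~\ref{asp:valid} and~\ref{asp:mixing} are
immediate, and $\sum_k(W_{t-1}^k)^2\leq\max_kW_{t-1}^k\leq2/(N+1)\leq2/3$.
\end{proof}

\end{document}
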